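# Minimax Rates for Budget-Constrained Sequential Risk Prediction From Sparse Gaussian Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Reinforced risk prediction follows a patient's biomarker until the patient can be classified, subject to a limit on average monitoring cost. Pan, Laber, Smith, and Zhao (2023) proved that their rule is consistent for a fixed cost penalty, dense measurements, and complete outcomes. We determine the minimax rate of the budget-constrained problem itself under sparse sampling. We assume Gaussian curves with a covariance common to both outcome groups, an informative baseline measurement, independent Poisson visits, and costs comparable to elapsed time. For curves and visit intensities of Sobolev smoothness $r$ and a binding budget, the minimax excess misclassification error is of order $n^{-2r/(2r+1)}$, uniformly in the number of decision times. The rule attaining it meets the budget in expectation in finite samples. Outcomes may be missing at random, with an unknown observation probability bounded away from zero. The main tool is a stability inequality: given one Gaussian baseline score and a likelihood ratio that is log-quadratic in that score, plug-in regret is at most a constant times the *squared* Hellinger distance. No margin condition on the stopping boundaries and no regression model for the continuation values are needed.

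**KEYWORDS:** Budget constraint; Functional data; Hellinger distance; Minimax rate; Optimal stopping

## 1. Introduction

A clinician who follows a patient's glycated hemoglobin must decide when the record is long enough to act on. Further visits improve the prediction of long-term control, but they cost money and postpone preventive care. A rule for this decision has to be learned from health records, in which measurements are few, noisy, and irregularly timed, and outcomes are often absent.

Pan et al. (2023) formulated this task as minimizing misclassification error under a bound on expected cost. They replace the bound by a penalty $\lambda$, fit a functional logistic model for the risk at each decision time, and fit a functional linear model for the value of waiting. Their Theorems 2 and 3 give the rate $O_p(L_nn^{-1/2})$ for these fits, where $L_n$ is the number of principal components, and conclude that the rule is consistent. The analysis fixes $\lambda$ and the number $K$ of decision times, and requires dense sampling and complete outcomes. It gives no rate for the error of the rule and no guarantee on its cost.

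We establish three results.

1. **Stability.** Suppose the record contains an informative Gaussian baseline score that is independent of the rest given the outcome. Suppose also that the log ratio of fitted to true density is quadratic in this score. Then the regret of the plug-in rule is bounded by the squared Hellinger distance between the two models, up to a constant that does not depend on $K$, the number of measurements, or the law of the rest of the record.

2. **Sparse designs.** Take Gaussian curves with a common covariance, an informative baseline measurement, independent Poisson visits, and costs comparable to elapsed time. With smoothness $r$ and a binding budget, we construct a rule that meets the budget in expectation and has excess error $O(n^{-2r/(2r+1)})$, uniformly in $K$. Outcomes may be missing at random, subject to positivity. No procedure meeting the budget in expectation has a better worst-case rate.

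3. **Dense designs.** Take Gaussian curves on a common grid, fixed $K$, and new information at every stage. Logistic-linear risk estimates with error $O_p(r_n)$ then yield a rule with regret $O_p(r_n^2+n^{-1})$. At the rate proved by Pan et al., this is $O_p(L_n^2/n)$.

Several lines of work are close to ours. Trapeznikov and Saligrama (2013) learned multistage classifiers with a reject option, and Ebihara et al. (2025) gave consistent estimators of finite-horizon stopping boundaries. Qiu, Zheng, and Zhao (2026) characterized optimal rules under sensitivity and cost constraints and fitted them with recurrent networks. Zhou et al. (2026) treated the broader problem of choosing among tests when data are missing. Their regret bound is linear in the stagewise estimation error. Faster rates are known under margin conditions, which limit the probability of nearly tied decisions, both in classification (Audibert and Tsybakov 2007) and in optimal stopping (Belomestny 2011). We derive the needed margin property from a single baseline score, for all stages at once. For classification at one fixed time, Wang et al. (2024) obtained minimax rates with Gaussian curves.

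Our proof starts from the classical fact that Bayes sequential tests are ordered by the prior odds (Wald and Wolfowitz 1948; Arrow, Blackwell, and Girshick 1949). It also uses the idea, familiar from proper scoring rules, that averaging over a decision threshold makes regret quadratic (Schervish 1989). The new step is a quantitative form of the ordering with a universal constant (Lemma 1).

Our assumptions do not contain those of Pan et al., because Gaussian structure replaces their linear model for the value of waiting. Remark 1 shows that their two working models cannot both hold when the curves have convex support and the log-odds are unbounded.

Section 2 states the problem and the stability inequality. Section 3 constructs the estimators, Section 4 gives their rates, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Method: Plug-In Sequential Prediction

### 2.1. Notation and Overview

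A patient has covariates $Z\in\mathbb R^p$, an outcome $Y\in\{0,1\}$, and a latent curve $X(t)$, $t\in[0,1]$. The *record* consists of $Z$, the visit times $U_1<\dots<U_m$, and the measurements $\widetilde X_j=X(U_j)+\epsilon_j$. Decisions are allowed at times $0<t_1<\dots<t_K=1$, where $K\ge2$. The information available at $t_k$ is denoted by $\mathcal F_k$. Unless stated otherwise, it is the record up to $t_k$.

A rule $d=(\tau,a)$ consists of a stopping time $\tau\in\{1,\dots,K\}$ and an $\mathcal F_\tau$-measurable label $a$. Randomized rules, meaning mixtures of such rules, are allowed. Monitoring over $(t_{k-1},t_k]$ costs $c_k>0$. We drop the first cost, which every patient incurs, put $c(k)=\sum_{j=2}^kc_j$, and normalize $c(K)=1$. Define

$$M(d)=P(a\ne Y),\qquad C(d)=E\,c(\tau),\qquad M^*(B)=\inf\{M(d):C(d)\le B\}.$$

The function $M^*$ is convex and nonincreasing. For $\lambda\ge0$, the regret is

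$$R_\lambda(d;P)=M(d)+\lambda C(d)-\inf_{d'}\{M(d')+\lambda C(d')\}.$$

Comparing $d$ with rules that cost no more than $d$ gives

$$M(d)-M^*\{C(d)\}\le R_\lambda(d;P)\qquad\text{for every }\lambda\ge0.\tag{1}$$

For an estimated rule, $M$, $C$, and $R_\lambda$ are computed conditionally on the training data. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\mathrm{KL}$ for Kullback–Leibler divergence, so that $H^2\le\mathrm{KL}$. All sample spaces are standard Borel.

### 2.2. Stability of an Optimal Sequential Decision Rule

Let $\rho_k=P(Y=1\mid\mathcal F_k)$. Set $\delta_K=\infty$ and

$$\delta_k=\lambda c_{k+1}+E\{\min(\rho_{k+1},1-\rho_{k+1},\delta_{k+1})\mid\mathcal F_k\}.\tag{2}$$

Let $d^\lambda=(\tau^\lambda,a^\lambda)$ stop at the first $k$ with $\min(\rho_k,1-\rho_k)\le\delta_k$ and announce $I(\rho_k>1/2)$. By backward induction it has zero regret (Pan et al. 2023, Theorem 1).

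If (2) is solved under a fitted law $Q$, boundedness of the loss gives regret of order $H(P,Q)$. The following condition allows this bound to be squared.

**(S)** Under $P$, the record can be written as $(\xi,\omega)$ with $\mathcal F_k=\sigma(\xi)\vee\mathcal G_k$, where $\mathcal G_k$ is the information in $\omega$ at time $t_k$. For some $s>0$,
$$\xi\mid(\omega,Y)\sim N\{(Y-\tfrac12)s,\,1\}.$$

The joint law of $(\omega,Y)$ is arbitrary.

**Theorem 1.** *Assume (S). There is a universal constant $C_0$ such that the following hold for every $K$, every cost sequence, every $\lambda\ge0$, and every rule $d=(\tau,a)$.*

*(a) The disagreement with the optimal rule satisfies*
$$P(a\ne a^\lambda)+\lambda E|c(\tau)-c(\tau^\lambda)|\le C_0(1+\lambda)(1+s^{-1})\,R_\lambda(d;P)^{1/2}.$$

*(b) Let $Q$ be a law of $(\xi,\omega,Y)$ equivalent to $P$. If $\log(dQ/dP)$ is a polynomial of degree at most two in $\xi$ for each $(\omega,Y)$, then*
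$$R_\lambda(d;P)\le2R_\lambda(d;Q)+C_0(1+\lambda)(1+s^{-1})\,H^2(P,Q).$$

The first term in (b) vanishes for the plug-in rule. It also accounts for numerical error in solving (2).

## 3. Estimation of an Optimal Sequential Decision Rule

We use a functional discriminant model of the kind studied by James and Hastie (2001). Fix a constant $A\ge1$.

**(A1)** We have $|Z|\le A$, $\operatorname{logit}P(Y=1\mid Z)=(1,Z^\top)\alpha$, and
$$X(t)=\mu_Y(t)+Z^\top\zeta(t)+G(t),$$
where $G$ is a continuous centered Gaussian process with covariance $\Sigma$. The errors $\epsilon_j$ are independent $N(0,\sigma^2)$. The pair $(Y,Z)$, the process $G$, the errors, and the visit times are mutually independent.

### 3.1. Estimation for Fixed $\lambda$

#### 3.1.1. Sparse Designs

Let $r\ge1$ be an integer and put $\|f\|_r^2=\sum_{j=0}^r\|f^{(j)}\|_{L^2}^2$.

**(A2)** There is a baseline visit $U_1=0$. Later visits form a Poisson process with intensity $\nu$.

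**(A3)** The parameter $\theta=(\alpha,\mu_0,\mu_1,\zeta,\Sigma,\sigma^2,\nu)$ lies in the set $\Theta$ defined by
$$|\alpha|,\ \|\mu_y\|_r,\ \|\zeta_l\|_r,\ \|\nu\|_r\le A,\qquad E\|G\|_r^2\le A^2,$$
$$A^{-1}\le\sigma^2\le A,\qquad A^{-1}\le\nu\le A,\qquad|\mu_1(0)-\mu_0(0)|\ge A^{-1}.$$

**(A4)** The training data are $n$ independent records. Given a record and its outcome, the outcome is observed with probability $e(\text{record})\ge A^{-1}$. The function $e$ is unknown and otherwise arbitrary.

**(A5)** The costs satisfy $A^{-1}\le c_k/(t_k-t_{k-1})\le A$ for $k\ge2$.

Write $P_\theta$ for the law of a record and its outcome, always with the true distribution of $Z$. That distribution does not enter (2) and need not be estimated. Define

$$\|\theta-\theta'\|=|\alpha-\alpha'|+|\sigma^2-\sigma'^2|+\|\Sigma-\Sigma'\|_{L^2}+\sum_f\{|f(0)-f'(0)|+\|f-f'\|_{L^2}\}.$$

Here $f$ ranges over $\mu_0,\mu_1,\zeta_1,\dots,\zeta_p,\nu$, $\Sigma(0,\cdot)$, and $t\mapsto\Sigma(t,t)$, and $f'$ is the corresponding function for $\theta'$.

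Set aside $N=\lceil n/2\rceil$ records. On the others, let $\widehat\theta$ maximize the observed-data likelihood over a smallest $n^{-r/(2r+1)}$-net contained in $\Theta$. A record with a missing outcome contributes its marginal density, and $e$ factors out of the likelihood. Let $\widehat d^\lambda=(\widehat\tau^\lambda,\widehat a^\lambda)$ be the rule given by (2) under $P_{\widehat\theta}$.

#### 3.1.2. Dense Designs

Here the benchmark, as in Pan et al., is the best rule that sees $Z$ and the latent curve up to the current time. Let $\Lambda_k$ be the log-odds given this information at $t_k$. Let $\widehat\Lambda_k$ be any estimate that is affine in $Z$ and the measurements up to $t_k$. Logistic regression on estimated principal component scores has this form.

For $k\ge2$, let $\widehat s_k$ be the sample standard deviation of $\widehat\Lambda_k-\widehat\Lambda_{k-1}$ among the patients with $Y=0$ in an independent, fully labeled sample of size proportional to $n$. Define $\check d^\lambda$ by solving (2) as though $\widehat\Lambda_k$ were the true log-odds, with increments that, given $Y$, are independent $N\{(Y-\frac12)\widehat s_k^2,\widehat s_k^2\}$. This recursion has a one-dimensional state.

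### 3.2. Calibration to Choose $\lambda$

We adapt the order-statistic argument of conformal prediction and conformal risk control (Vovk, Gammerman, and Shafer 2005; Angelopoulos et al. 2024).

For $\lambda<0$, let $\widehat d^\lambda$ wait until $t_K$ and announce the fitted Bayes label. The values in (2) are continuous and nondecreasing in $\lambda$. Hence each record has finite critical penalties $\Psi_k\ge0$, for $k<K$, such that
$$\widehat\tau^\lambda>k\iff\lambda<\Psi_k .$$

For each reserved record $i$, independently draw a stage $k_i$ with $P(k_i=k)=c_{k+1}$ and a uniform variable $V_i$ on $[0,1]$. Put
$$S_i=\Psi_{k_i}(\text{record }i)-V_i/n.$$
Let $\widehat\lambda$ be the $\lfloor(N+1)B\rfloor$th largest of these scores. The final rule $\widehat d$ applies $\widehat d^{\,\widehat\lambda+V/n}$ to a new patient, with a fresh uniform variable $V$. Calibration uses no outcomes.

## 4. Theoretical Results

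We call the budget *binding at level $\gamma>0$* if

$$M^*(B)\ge M^*(1)+\gamma.\tag{3}$$

That is, unlimited monitoring would reduce the optimal error by at least $\gamma$.

**Theorem 2.** *Assume (A1)–(A5), and let $0<B<1$ and $n\ge2/B$.*

*(a) The cost satisfies $B-2/n\le E\,C(\widehat d)\le B$ and $\operatorname{var}C(\widehat d)\le1/(2n)$. This part holds for any distribution of the records.*

*(b) For a constant $C_1$ depending only on $(A,r,p)$,*
$$E\sup_{\lambda\ge0}R_\lambda(\widehat d^\lambda;P_\theta)+E\big[M(\widehat d)-M^*\{C(\widehat d)\}\big]\le C_1n^{-2r/(2r+1)}.$$

*(c) If (3) holds, then for a constant $C_2$ depending only on $(A,r,p,B,\gamma)$,*
$$E\,M(\widehat d)-M^*(B)\le C_2n^{-2r/(2r+1)}.$$

The constants do not involve $K$, so the decision grid can be refined arbitrarily fast with $n$. The next theorem shows that the rate in (c) is optimal on every such grid with $t_1$ fixed.

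**Theorem 3.** *Assume (A5) and let $0<B<1$. There is $\gamma_0>0$, depending only on $(A,B)$, with the following property. For $0<\gamma\le\gamma_0$, let $\mathcal P$ be the class of distributions satisfying (A1)–(A4) and (3). Every procedure $\widetilde d$ with $E\,C(\widetilde d)\le B$ throughout $\mathcal P$ satisfies*
$$\sup_{\mathcal P}\{E\,M(\widetilde d)-M^*(B)\}\ge C_3n^{-2r/(2r+1)},$$
*where $C_3>0$ depends only on $(r,t_1)$.*

For dense designs we use the following condition.

**(D)** There is a variable $\Upsilon$ in the closed linear span of $G$ such that $\mu_1(t)-\mu_0(t)=\operatorname{cov}\{G(t),\Upsilon\}$. With $\Upsilon_0=0$ and $\Upsilon_k=E\{\Upsilon\mid G(t),t\le t_k\}$, each $s_k^2=\operatorname{var}(\Upsilon_k-\Upsilon_{k-1})$ is positive.

The first part is the Cameron–Martin condition, which says that the complete curve does not determine $Y$. Under (A1), it follows from the logistic model of Pan et al. The second part says that every stage adds information.

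**Theorem 4.** *Fix $K$, the costs, and a distribution satisfying (A1) and (D). Let the visit times be deterministic, possibly depending on $n$. Suppose that, for a new patient and every $k$,*
$$\operatorname{logit}^{-1}(\widehat\Lambda_k)-\operatorname{logit}^{-1}(\Lambda_k)=O_p(r_n),\qquad r_n\to0.$$
*Then, relative to the best rule that sees the latent history, for every finite $\lambda_0$,*
$$\sup_{0\le\lambda\le\lambda_0}R_\lambda(\check d^\lambda;P)=O_p(r_n^2+n^{-1}).$$
*The disagreement in Theorem 1(a) is $O_p(r_n+n^{-1/2})$, uniformly over the same penalties.*

When the conditions of Theorem 2 of Pan et al. also hold, we can take $r_n=L_nn^{-1/2}$. The regret is then $O_p(L_n^2/n)$, whereas their Theorem 3 gives only consistency of the rule.

**Remark 1.** Pan et al. model both the log-odds and $\delta_k$ as continuous affine functionals of the curve. Suppose that, given $Z$, the curve has convex support on which $\Lambda_k$ is unbounded, as it does for Gaussian curves with distinct group means. Put $g=\delta_k-\lambda c_{k+1}$. Recursion (2), Jensen's inequality, and $0<\rho_K<1$ give $0<g\le e^{-|\Lambda_k|}$ almost surely. If both models held, any two curves $f_1,f_2$ in the support would satisfy
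$$0\le g(f_1)/2\le g\{(f_1+f_2)/2\}\le\exp\{-|\Lambda_k(f_1)+\Lambda_k(f_2)|/2\}.$$
Varying $f_2$ forces $g=0$, a contradiction. The linear model for $\delta_k$ must therefore be dropped for such curves.

**Remark 2.** In Theorem 2, the net estimator can be replaced by any estimator computed from the same records, provided that $\widehat\Sigma$ is positive semidefinite, $\widehat\sigma^2\ge A^{-1}$, and $A^{-1}\le\widehat\nu\le A$. The proof then gives (b) and (c) with rate $E\|\widehat\theta-\theta\|^2+n^{-1}$.

## 5. Discussion

In the sparse Gaussian model studied here, learning when to stop and meeting the budget have the same statistical rate as estimating one smooth curve in squared error. Outcomes missing at random change only the constant, and no inverse probability weights are needed. A single fitted law serves all decision times. This gives one answer to the question raised by Pan et al. of how to share information across those times.

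The results have several limitations. The budget holds on average over training samples, and the cost of a particular fitted rule can deviate from it by $O_p(n^{-1/2})$. The net estimator requires known $(A,r)$, and neither it nor the sparse recursion is shown to be computationally efficient. We do not treat growing $p$, dropout that truncates training records, or visits that depend on the biomarker. Theorem 4 is an upper bound, and we make no minimax claim for dense designs.

## Appendix A. Proof of Theorem 1

By averaging and Jensen's inequality, it suffices to consider nonrandomized rules. Fix $\lambda$ and put
$$\ell(d)=I(a\ne Y)+\lambda c(\tau),\qquad D(d,d')=I(a\ne a')+\lambda|c(\tau)-c(\tau')|.$$
Then $D$ satisfies the triangle inequality, and $|\ell(d)-\ell(d')|\le D(d,d')\le1+\lambda$.

### A.1. Ordering the Optimal Rules

Order the possible values of $(\tau,a)$ by
$$(1,0)\prec(2,0)\prec\dots\prec(K,0)\prec(K,1)\prec\dots\prec(1,1).$$
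The function $\Gamma(\tau,a)=(2a-1)[\frac12+\lambda\{1-c(\tau)\}]$ is nondecreasing in this order. Its range has length $1+2\lambda$, and $D(d,d')\le|\Gamma(d)-\Gamma(d')|$.

The event $\{d\succ d'\}$ is the disjoint union of
$$\Omega_1=\{a=1,\ \tau\le\tau',\ d\ne d'\}\quad\text{and}\quad\Omega_2=\{a'=0,\ \tau'<\tau\}.$$
Both events are known at time $\min(\tau,\tau')$. Switching from one rule to the other on such an event produces a rule. In particular, the pathwise minimum $d\wedge d'$ and maximum $d\vee d'$ are rules.

Let $P^x$ be the finite measure obtained from the law of $(\omega,Y)$ by multiplying its mass on $\{Y=1\}$ by $e^x$. Let $d_{[x]}$ be the rule (2) for the normalized $P^x$ and the filtration $(\mathcal G_k)$. By (S), the law of $(\omega,Y)$ given $\xi$ is proportional to $P^{s\xi}$. Thus $d^\lambda=d_{[s\xi]}$.

Put $p_k=P(Y=1\mid\mathcal G_k)$. After multiplication by $1-p_k+e^xp_k$, the values of announcing 0, announcing 1, and continuing are $e^xp_k$, $1-p_k$, and
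$$w_k(x)=\lambda c_{k+1}(1-p_k+e^xp_k)+E[\min\{e^xp_{k+1},1-p_{k+1},w_{k+1}(x)\}\mid\mathcal G_k],$$
with $w_K=\infty$. We use fixed regular conditional distributions, so these quantities are jointly measurable in $(x,\omega)$.

By induction, $w_k(x)$ is nondecreasing in $x$ and $e^{-x}w_k(x)$ is nonincreasing. At each stage, the prescribed action therefore moves from 0 through "continue" to 1 as $x$ increases. Hence $x\mapsto d_{[x]}(\omega)$ is nondecreasing for every $\omega$.

**Lemma 1.** *Let $d$ be a $(\mathcal G_k)$-rule, $x\in\mathbb R$, and $h>0$. If $d^\circ$ is either $d\wedge d_{[x+h]}$ or $d\vee d_{[x-h]}$, then*
$$\int\{\ell(d)-\ell(d^\circ)\}\,dP^x\ge\frac{1-e^{-h}}{16}\int D(d,d^\circ)\,dP^x.$$

*Proof.* The second case follows from the first by exchanging labels, since the argument uses only optimality and is unaffected by rescaling the measure. Put $d'=d_{[x+h]}$ and $P'=P^{x+h}$. The rule $d^\circ$ equals $d'$ on $\Omega_1\cup\Omega_2$ and equals $d$ elsewhere. We treat the two events separately.

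*The event $\Omega_1$.* Define
$$\alpha_y=P'(\Omega_1,a'=0,Y=y),\qquad\kappa_y=\lambda\int_{\Omega_1\cap\{Y=y\}}\{c(\tau')-c(\tau)\}\,dP',$$
and let $g=\alpha_0-\kappa_0$. Switching $d'$ to $d$ on $\Omega_1$ cannot lower its $P'$-risk, so $g\ge\alpha_1+\kappa_1$. Consequently,
$$\int_{\Omega_1}\{\ell(d)-\ell(d')\}\,dP^x=g-e^{-h}(\alpha_1+\kappa_1)\ge(1-e^{-h})g.\tag{4}$$

Let $\varsigma$ be the first stage $k\ge\tau$ at which the $P'$-posterior probability of $Y=1$ is at most $1/4$, or $\infty$ if there is none. Put $F=\Omega_1\cap\{\varsigma<\tau'\}$. Comparing $d'$ with stopping at $\varsigma$ on $F$ and announcing 0 gives
$$P'(F,a'\ne Y)+\lambda\int_F\{c(\tau')-c(\varsigma)\}\,dP'\le P'(F)/4.$$
It follows that $\alpha_0\ge P'(F,Y=0)-P'(F,a'\ne Y)\ge P'(F)/2$. Costs incurred after $\varsigma$ therefore contribute at most $\alpha_0/2$ to $\kappa_0$.

Each earlier cost $c_{k+1}$ is incurred on a $\mathcal G_k$-event where the posterior exceeds $1/4$. The mass of that event on $\{Y=0\}$ is at most three times its mass on $\{Y=1\}$. Hence $\kappa_0\le3\kappa_1+\alpha_0/2$, which rearranges to $\kappa_0\le6\kappa_1+g\le7g$. Since $P^x\le P'$,
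$$\int_{\Omega_1}D(d,d')\,dP^x\le g+2\kappa_0+\alpha_1+\kappa_1\le16g.$$
Together with (4), this proves the inequality on $\Omega_1$.

*The event $\Omega_2$.* Now define
$$\alpha_y=P^x(\Omega_2,a=1,Y=y),\qquad\kappa_y=\lambda\int_{\Omega_2\cap\{Y=y\}}\{c(\tau)-c(\tau')\}\,dP^x.$$
Optimality of $d'$ under $P'$ gives
$$\alpha_1-\kappa_1\le e^{-h}(\alpha_0+\kappa_0).\tag{5}$$
The same inequality holds for any other way of proceeding from time $\tau'$ on $\Omega_2$. The difference in $P^x$-risk on $\Omega_2$ is
$$\Delta=\alpha_0+\kappa_0-\alpha_1+\kappa_1\ge(1-e^{-h})(\alpha_0+\kappa_0).$$

Let $\varsigma$ be the first stage $k\ge\tau'$ at which the $P^x$-posterior is at least $3/4$. Put $F=\Omega_2\cap\{\varsigma\le\tau\}$ and $q=P^x(F,Y=1)$. Modify $d$ on $F$ so that it stops at $\varsigma$ and announces 1. The quantities for the modified rule satisfy
$$\widetilde\alpha_1\ge q,\qquad\widetilde\alpha_0\le\alpha_0+q/3,\qquad\widetilde\kappa_1\le3\widetilde\kappa_0\le3\kappa_0,$$
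because it continues only while the posterior is below $3/4$. Applying (5) to this rule gives $q-3\kappa_0\le\alpha_0+q/3+\kappa_0$, so $q\le\frac32\alpha_0+6\kappa_0$.

On $\Omega_2\setminus F$, the posterior at $\tau$ is below $3/4$. Thus $\alpha_1\le q+3\alpha_0\le6(\alpha_0+\kappa_0)$, and
$$\int_{\Omega_2}D(d,d')\,dP^x=\Delta+2\alpha_1\le\frac{13\Delta}{1-e^{-h}}.\qquad\square$$

### A.2. Averaging Over the Baseline Score

Put $\operatorname{osc}(h)=\Gamma(d_{[s\xi+h]})-\Gamma(d_{[s\xi-h]})$. For fixed $\omega$, the function $x\mapsto\Gamma(d_{[x]})$ is monotone with total increase at most $1+2\lambda$. Fubini's theorem gives

$$\int_{\mathbb R}\operatorname{osc}(h)\,d\xi\le2h(1+2\lambda)/s.\tag{6}$$

**Lemma 2.** *For every rule $d$ and every measurable $\psi(\xi,\omega,Y)\in[0,1/64]$,*
$$E\{\psi D(d,d^\lambda)\}\le\tfrac12R_\lambda(d;P)+E\{\psi\operatorname{osc}(128\psi)\}.$$

*Proof.* For $i\ge0$, let $h_i=2^{-i}$ and
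$$d_i=(d\wedge d_{[s\xi+h_i]})\vee d_{[s\xi-h_i]}.$$
Put $d_{-1}=d$ and $D_i=D(d_{i-1},d_i)$. By monotonicity, the displayed formula is unchanged if $d$ is replaced by $d_{i-1}$. Apply Lemma 1 twice, conditionally on $\xi$, and use $1-e^{-h_i}\ge h_i/2$. This gives
$$E\ell(d_{i-1})-E\ell(d_i)\ge h_i\,ED_i/32.$$
Telescoping yields $\sum_ih_i\,ED_i\le32R_\lambda(d;P)$.

Where $\psi>0$, let $j$ be the largest index with $h_j\ge64\psi$. Both $d_j$ and $d^\lambda$ lie between $d_{[s\xi-h_j]}$ and $d_{[s\xi+h_j]}$, and $h_j<128\psi$. Therefore
$$\psi D(d,d^\lambda)\le\frac1{64}\sum_{i\le j}h_iD_i+\psi\operatorname{osc}(128\psi).$$
Taking expectations completes the proof. $\square$

*Proof of Theorem 1(a).* Write $R=R_\lambda(d;P)$. The conditional density of $\xi$ is less than one. For constant $\psi$, Lemma 2 and (6) therefore give
$$ED(d,d^\lambda)\le R/(2\psi)+256\psi(1+2\lambda)/s.$$
If $0<R\le64^{-2}$, take $\psi=\sqrt R$. If $R=0$, let $\psi\downarrow0$. Otherwise, use $D\le1+\lambda$. $\square$

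*Proof of Theorem 1(b).* Implied constants in this proof are universal. Let $f=\log(dQ/dP)$. Then
$$R\le R_\lambda(d;Q)+E\{D(d,d^\lambda)|e^f-1|\}.$$
Put $\psi=|e^f-1|\,I(|e^f-1|\le1/64)$. Where $|e^f-1|>1/64$, we have $|e^f-1|\le258(e^{f/2}-1)^2$. Lemma 2 now gives
$$\tfrac12R\le R_\lambda(d;Q)+258(1+\lambda)H^2(P,Q)+E\{\psi\operatorname{osc}(128\psi)\}.\tag{7}$$

Condition on $(\omega,Y)$, so that $z=\xi-(Y-\frac12)s$ is standard normal. Let $\|f\|$ be the Euclidean norm of the coefficients of $f$ as a polynomial in $z$, and put
$$\eta^2=E\{(e^{f/2}-1)^2\mid\omega,Y\}.$$
The function $g\mapsto E\min\{g(z)^2,1\}$ is continuous and positive on the unit sphere of quadratic polynomials, so it is bounded away from zero there. Since $(e^{f/2}-1)^2\gtrsim\min(f^2,1)$, it follows that $\eta\gtrsim\min(\|f\|,1)$. Hence
$$\psi\le2\min(|f|,1)\lesssim\eta(1+z^2).$$

Split the line into the sets $\{j\le|z|<j+1\}$. On each set, replace $\psi$ by its upper bound, using that $\operatorname{osc}$ is nondecreasing, and apply (6). We obtain
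$$E\{\psi\operatorname{osc}(128\psi)\mid\omega,Y\}\lesssim\frac{1+\lambda}{s}\,\eta^2\sum_{j\ge0}e^{-j^2/2}\{1+(j+1)^2\}^2\lesssim\frac{1+\lambda}{s}\,\eta^2.$$
Finally, $E\eta^2=H^2(P,Q)$. Substitution in (7) proves the result. $\square$

## Appendix B. Error of the Fitted Law

Implied constants in this appendix depend only on $(A,r,p)$. Smooth sample paths are known to make covariance estimation essentially one-dimensional (Cai and Yuan 2010; see also Gupta and Sriperumbudur 2026). We claim no novelty for this phenomenon and prove the entropy bound that we need.

**Lemma 3.** *For $0<\varepsilon\le1$, the set $\Theta$ has an $\varepsilon$-net of log-cardinality $\lesssim\varepsilon^{-1/r}$.*

*Proof.* We use two standard facts. First, the normalized Legendre basis $(e_j)$ satisfies $\sum_jj^{2r}\langle f,e_j\rangle^2\lesssim\|f\|_r^2$. Second, an ellipsoid with semiaxes $bj^{-r}$ has $\delta$-entropy $\lesssim(b/\delta)^{1/r}$ for all $\delta>0$ (Kolmogorov and Tikhomirov 1959). Repeating each semiaxis $q$ times shows that
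$$\mathcal E_q=\Big\{(f_1,\dots,f_q):\sum_l\|f_l\|_r^2\le A^2\Big\}$$
has $L^2$-entropy $\lesssim q\delta^{-1/r}$.

The Sobolev space is a Banach algebra embedded in $C[0,1]$. Thus $\Sigma(0,\cdot)=E\{G(0)G\}$ and the diagonal $E(G^2)$ have bounded Sobolev norms. All scalar and univariate components of our metric therefore have entropy $\lesssim\varepsilon^{-1/r}$. It remains to cover $\Sigma$ in $L^2$.

Write the Mercer expansion as $\Sigma=\sum_lf_l\otimes f_l$, with the $f_l$ orthogonal and decreasing in norm. Here $f_l=E(\chi_lG)$ for orthonormal scores $\chi_l$, so Bessel's inequality gives $\sum_l\|f_l\|_r^2\le A^2$. Optimality of principal components gives
$$\sum_{l>q}\|f_l\|_{L^2}^2\le E\sum_{j>q}\langle G,e_j\rangle^2\lesssim q^{-2r}.$$
Hence $\|f_l\|_{L^2}\lesssim l^{-r-1/2}$.

Let $F_i$ be the operator with columns $f_l$, $2^i\le l<2^{i+1}$. Its operator norm is $\lesssim2^{-i(r+1/2)}$, and $\Sigma=\sum_iF_iF_i^*$. For two covariances in the class,
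$$\|\Sigma-\Sigma'\|_{L^2}\lesssim\sum_{i\ge0}2^{-i(r+1/2)}\|F_i-F_i'\|_{\rm HS}.$$
Partition $\mathcal E_{2^i}$ into cells of diameter at most $\varepsilon2^{i(r+1/4)}$. The log number of cells needed is $\lesssim\varepsilon^{-1/r}2^{-i/(4r)}$, which is summable in $i$. Covariances that share all cells are within $O(\varepsilon)$ of each other. Intersect these partitions with those for the other components, choose one element of $\Theta$ from each nonempty cell, and rescale $\varepsilon$. $\square$

**Lemma 4.** *Under (A1)–(A4), $\mathrm{KL}(P_\theta,P_{\theta'})\lesssim\|\theta-\theta'\|^2$ and $E\,H^2(P_\theta,P_{\widehat\theta})\lesssim n^{-2r/(2r+1)}$.*

*Proof.* The outcome model contributes $O(|\alpha-\alpha'|^2)$ to the divergence. The visits contribute at most $\int(\nu-\nu')^2/\nu'$. Given $(Y,Z)$ and the visits, the measurements have means $\mathbf m,\mathbf m'$ and covariance matrices $\mathbf S,\mathbf S'\succeq A^{-1}I$. Bounding the covariance part of their divergence by its symmetrized version gives a contribution of at most
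$$\tfrac12A|\mathbf m-\mathbf m'|^2+\tfrac12A^2\|\mathbf S-\mathbf S'\|_F^2.$$
The first two factorial moment densities of the Poisson process are bounded by $A$ and $A^2$. Averaging over the visits proves the first claim.

For the second claim we use the standard argument for likelihood maximization over a finite set (compare Barron and Cover 1991). Let $q_\theta$ be the observed-data density, including the factor involving $e$. Restricting the Hellinger integral to observed outcomes, and applying data processing, gives
$$H^2(P_\theta,P_{\theta'})\le A\,H^2(q_\theta,q_{\theta'}),\qquad\mathrm{KL}(q_\theta,q_{\theta'})\le\mathrm{KL}(P_\theta,P_{\theta'}).$$

Let $\mathcal N$ be the net, let $n'=n-N$, and let $L(\theta')$ be the sample likelihood ratio of $\theta'$ to $\theta$. Each variable
$$L(\theta')^{1/2}\{1-H^2(q_\theta,q_{\theta'})/2\}^{-n'}$$
has mean one. Its value at $\widehat\theta$ therefore has mean at most $|\mathcal N|$. By Jensen's inequality,
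$$E\log L(\widehat\theta)+n'E\,H^2(q_\theta,q_{\widehat\theta})\le2\log|\mathcal N|.$$
Also $E\log L(\widehat\theta)\ge-n'\min_{\theta'\in\mathcal N}\mathrm{KL}(q_\theta,q_{\theta'})$. Lemma 3 and the first claim finish the proof. $\square$

## Appendix C. Proof of Theorem 2

### C.1. The Conditions of Theorem 1

Let $v=\Sigma(0,0)+\sigma^2$ and $\bar\mu=(\mu_0+\mu_1)/2$. Define
$$\xi=\pm\{\widetilde X_1-\bar\mu(0)-Z^\top\zeta(0)\}/\sqrt v,$$
with the sign of $\mu_1(0)-\mu_0(0)$. Let $\omega$ consist of $Z$, the visit times, and the residuals $\widetilde X_j-\Sigma(0,U_j)\widetilde X_1/v$ for $j\ge2$.

Given $(Y,Z)$ and the visits, the residuals are jointly Gaussian with $\xi$ and uncorrelated with it. Thus (S) holds with $s=|\mu_1(0)-\mu_0(0)|/\sqrt v$, which is bounded above and away from zero on $\Theta$. For fixed $\omega$, the measurements are affine in $\xi$. Every $P_{\theta'}$ therefore meets the condition of Theorem 1(b).

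### C.2. Smoothness of the Optimal Error in the Budget

The cost of $\widehat d$ fluctuates on the scale $n^{-1/2}$. The next lemma shows that these fluctuations affect its expected error only at second order. Put $\bar\lambda=A^2$. By (A3) and (A5), the probability of a visit in $(t_{k-1},t_k]$ is at most $\bar\lambda c_k$.

**Lemma 5.** *Assume (A1)–(A3) and (A5). For $\lambda\ge\bar\lambda$, we have $\tau^\lambda=1$. If (3) holds, there is $\lambda_B\in[0,\bar\lambda]$ such that*
$$M^*(b)\le M^*(B)-\lambda_B(b-B)+C_4(b-B)^2\qquad(0\le b\le1),$$
*where $C_4$ depends only on $(A,r,B,\gamma)$.*

*Proof. Step 1: the continuation regions.* Consider a history with posterior odds $o\ge1$ at which continuation is prescribed under a penalty $\lambda'>0$. Follow the optimal continuation. If no new visit occurs before stopping, the posterior is unchanged, so we may take the label to be 1.

Given the history and $Y=y$, let $\alpha_y$ be the probability of announcing 0, and let $u_y>0$ be the expected further cost. Continuation is strictly better than announcing 1 now, so
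$$\alpha_0-\lambda'u_0>o(\alpha_1+\lambda'u_1).\tag{8}$$

Let $\pi$ be the probability of a new visit before stopping. It is the same for both outcomes, because the rule is deterministic until that visit. Summing over the interval that contains the first new visit gives $\pi\le\bar\lambda u_1$. Hence $\alpha_0,\alpha_1\le\bar\lambda u_1$.

Inequality (8) now gives $o<\bar\lambda/\lambda'$. By symmetry between the labels, continuation always requires
$$|\log o|<\log(\bar\lambda/\lambda').\tag{9}$$
This proves the first assertion. Only independence of the visits and the bound on their intensity were used, so the assertion also applies to the fitted laws.

Let $0\le\lambda<\lambda'\le\bar\lambda$ and put $e^h=(\bar\lambda+\lambda')/(\bar\lambda+\lambda)$. Since $\alpha_1\le\bar\lambda u_1$, inequality (8) implies
$$\alpha_0-\lambda u_0>oe^h(\alpha_1+\lambda u_1).$$
With $\omega$ fixed, continuation is thus prescribed under $\lambda$ at all odds in $[o,oe^h]$.

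The same conclusion holds if $o<1$. Indeed, the monotonicity of $e^{-x}w_k(x)$ shows that all odds in $[o,1]$ lead to continuation under $\lambda'$, and hence under $\lambda$. We then apply the preceding argument at odds 1.

*Step 2: the response of cost to the penalty.* For fixed $\omega$, the set $I_k^\lambda=\{\xi:\tau^\lambda>k\}$ is an interval. Step 1 gives
$$I_k^{\lambda'}+[0,h/s]\subset I_k^\lambda.$$
Suppose that $\lambda'\ge\gamma/2$. By (9), the length of $I_k^{\lambda'}$ is then bounded.

Put $\pi_k^\lambda=P(\tau^\lambda>k\mid\omega,Y)$. If $\pi_k^{\lambda'}\ge B/4$, then $I_k^{\lambda'}$ meets a fixed compact set, so its right endpoint is bounded. The normal density is bounded below near that endpoint, which gives $\pi_k^\lambda-\pi_k^{\lambda'}\gtrsim h$. In all cases, therefore,
$$\pi_k^\lambda-\pi_k^{\lambda'}\gtrsim h(\pi_k^{\lambda'}-B/4).$$
Multiply by $c_{k+1}$, sum over $k$, and take expectations. Since $h\ge(\lambda'-\lambda)/(2\bar\lambda)$,
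$$C(d^\lambda)-C(d^{\lambda'})\gtrsim\lambda'-\lambda\quad\text{whenever }\lambda'\ge\gamma/2\text{ and }C(d^{\lambda'})\ge B/2.\tag{10}$$

*Step 3: duality.* Because $\tau^{\bar\lambda}=1$, we have $M^*(b)\ge M^*(0)-\bar\lambda b$. By convexity, $M^*$ is $\bar\lambda$-Lipschitz.

Let $|b-B|\le b_0=\frac12\min(B,\gamma/\bar\lambda)$. Then $B/2\le b<1$ and $M^*(b)-M^*(1)\ge\gamma/2$. Any subgradient $-\lambda_b$ of $M^*$ at $b$ thus satisfies $\gamma/2\le\lambda_b\le\bar\lambda$.

The minimum of $M+\lambda_bC$ is $M^*(b)+\lambda_bb$. Take rules with cost at most $b$ and errors tending to $M^*(b)$. Their regrets tend to zero and their costs tend to $b$. Theorem 1(a) then gives $C(d^{\lambda_b})=b$. By (10), $|\lambda_b-\lambda_B|\lesssim|b-B|$.

The subgradient inequality $M^*(b)\le M^*(B)-\lambda_b(b-B)$ now proves the claim for $|b-B|\le b_0$. For other $b$, it follows from the Lipschitz bound after enlarging $C_4$. $\square$

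### C.3. Completion of the Proof

*(a)* Condition on $\widehat\theta$. The scores $S_i$ are independent with a common continuous distribution. For a fresh score $S$,
$$C(\widehat d)=\sum_{k<K}c_{k+1}P(\Psi_k>\widehat\lambda+V/n\mid\widehat\lambda)=P(S>\widehat\lambda\mid\widehat\lambda).$$
This has the $\operatorname{Beta}(j,N+1-j)$ distribution, where $j=\lfloor(N+1)B\rfloor$. Its mean is $j/(N+1)$, and its variance is at most $1/\{4(N+2)\}$.

*(b)* For $0\le\lambda\le\bar\lambda$, Theorem 1(b) gives $R_\lambda(\widehat d^\lambda;P_\theta)\lesssim H^2(P_\theta,P_{\widehat\theta})$. For larger $\lambda$, the fitted and optimal rules both stop at once, so the regret equals its value at $\bar\lambda$.

Next put $\lambda_+=\max(\widehat\lambda,0)\le\bar\lambda$. Each rule in the mixture $\widehat d$ is optimal under $P_{\widehat\theta}$ for a nonnegative penalty within $1/n$ of $\lambda_+$. Regret is 1-Lipschitz in the penalty, so $R_{\lambda_+}(\widehat d;P_{\widehat\theta})\le1/n$. By (1) and Theorem 1(b),
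$$M(\widehat d)-M^*\{C(\widehat d)\}\lesssim n^{-1}+H^2(P_\theta,P_{\widehat\theta}).$$
Lemma 4 bounds both expectations.

*(c)* Apply Lemma 5 with $b=C(\widehat d)$ and take expectations. By (a),
$$E\,M^*\{C(\widehat d)\}\le M^*(B)+O(n^{-1}).$$
Combining this with (b) proves the claim. $\square$

## Appendix D. Proof of Theorem 3

*Construction.* Let $\varphi$ be a smooth function supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/3,2/3]$. Put $J=\lceil n^{1/(2r+1)}\rceil$, $\eta=\eta_0J^{-r}$, and
$$\varphi_j(t)=\varphi(Jt/t_1-j+1),\qquad g_v=\eta\sum_{j=1}^Jv_j\varphi_j,\qquad v\in\{-1,1\}^J.$$
Choose $\eta_0\le1/2$, depending only on $(r,t_1)$, so that $\|g_v\|_r\le1/2$.

Take $Z=0$, $\alpha=0$, $\zeta=0$, $\Sigma\equiv1$, $\sigma^2=\nu=1$, and $\mu_y=y-\frac12+g_v$, with all outcomes observed. Conditions (A1)–(A4) hold. After $l$ measurements, the log-odds are
$$\frac1{l+1}\sum_{i\le l}\{\widetilde X_i-g_v(U_i)\}.\tag{11}$$

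*The budget binds.* Let $C(d)\le B$ and put $\beta=(1-B)/2$. By Markov's inequality, $1-c(\tau)\ge\beta$ with probability at least $\beta$. On that event, (A5) gives $1-t_\tau\ge\beta/A$.

The law of the process (11) does not depend on $v$. Choose $m_0$, depending only on $B$, so that with probability at least $1-\beta/2$, both the total number of visits and all absolute log-odds are at most $m_0$. With probability at least $\beta/2$, the rule then stops with at least $\beta/A$ time remaining, after $l\le m_0$ visits, and at log-odds in $[-m_0,m_0]$.

Given such a history, another visit occurs with probability at least $1-e^{-\beta/A}$. Given $Y$, it adds a normal increment of variance $1/\{(l+1)(l+2)\}$ to the log-odds. The new log-odds can have either sign, so the expected Bayes error strictly decreases. By continuity and compactness, the decrease is bounded away from zero. Thus $M(d)\ge M^*(1)+\gamma_0$ for some $\gamma_0(A,B)>0$, and all the constructed laws belong to $\mathcal P$.

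*Reduction to testing.* Convexity and $E\,C(\widetilde d)\le B$ give $E\,M^*\{C(\widetilde d)\}\ge M^*(B)$. Replacing the label of $\widetilde d=(\tau,a)$ by the Bayes label does not change its cost. Hence
$$E\,M(\widetilde d)-M^*(B)\ge E\big[|2\rho_\tau-1|\,I\{a\ne I(\rho_\tau>1/2)\}\big].\tag{12}$$

Let $\mathcal T_j$ be the set of complete records with exactly two visits and
$$\varphi_j(U_2)=1,\qquad|\widetilde X_1|\le1,\qquad|\widetilde X_1+\widetilde X_2|\le\eta/2.$$
These sets are disjoint. Each has Lebesgue measure $\gtrsim\eta/J$ in $(U_2,\widetilde X_1,\widetilde X_2)$, and the density of the record on it is bounded below uniformly in $v$.

On $\mathcal T_j$, nothing is observed after $t_1$. By (11), whatever the stopping time, the Bayes label is $I(v_j=-1)$ and $|2\rho_\tau-1|\gtrsim\eta$. Applying $\widetilde d$ to a uniformly drawn element of $\mathcal T_j$ thus defines a test of $v_j$ based on the training data. The right side of (12) is at least a constant times $\eta^2/J$ times the sum of the error probabilities of these $J$ tests.

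Changing one coordinate of $v$ changes the training law by a divergence of at most $2n\eta^2/J\le1/2$. By Pinsker's inequality, each test has error at least $1/4$ on average over $v$. This is Assouad's argument (Tsybakov 2009). The average of (12) over $v$ is therefore $\gtrsim\eta^2\gtrsim n^{-2r/(2r+1)}$. $\square$

## Appendix E. Proof of Theorem 4

*A representation of the curve.* Put $\xi_k^0=(\Upsilon_k-\Upsilon_{k-1})/s_k$ and $\xi_k=\xi_k^0+(Y-\frac12)s_k$. The $\xi_k^0$ are independent standard normal variables. Regressing $G$ on them and using (D) gives
$$X(t)=\bar\mu(t)+Z^\top\zeta(t)+\sum_{k=1}^K\beta_k(t)\xi_k+G^\perp(t),\tag{13}$$
where $\beta_k(t)=\operatorname{cov}\{G(t),\xi_k^0\}$. For $k\ge2$, $\beta_k$ vanishes on $[0,t_{k-1}]$. The pair $(G^\perp,\epsilon)$ is independent of $(Y,Z,\xi_1,\dots,\xi_K)$.

Use the filtration $\mathcal F_k=\sigma(Z,G^\perp,\epsilon,\xi_1,\dots,\xi_k)$. It contains both the latent and the observed history, and it satisfies (S) with $\xi=\xi_1$ and $s=s_1$. Its log-odds are
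$$\Lambda_0+\sum_{j\le k}s_j\xi_j,\qquad\Lambda_0=(1,Z^\top)\alpha.$$

These log-odds are functions of the latent history. To see this, take linear combinations of $G$ on $[0,t_k]$ that converge to $\Upsilon_k$. The same combinations of $X-\bar\mu-Z^\top\zeta$ converge to $\sum_{j\le k}s_j\xi_j$. The displayed log-odds therefore equal $\Lambda_k$. The optimal rule for $(\mathcal F_k)$ depends only on them, so it is also the optimal rule for the latent history.

*Estimation errors.* Since $\Lambda_k$ is finite and $r_n\to0$, the hypothesis gives $\widehat\Lambda_k-\Lambda_k=O_p(r_n)$. Given the training data, this difference is an affine function of the bounded vector $(Y,Z)$ plus an independent normal variable. Its fourth moment is thus bounded by a fixed multiple of its squared second moment. The Paley–Zygmund inequality then shows that its conditional root mean square is $O_p(r_n)$. By the triangle inequality for sample standard deviations, $\widehat s_k-s_k=O_p(r_n+n^{-1/2})$.

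Set $\widehat\Lambda_0=\Lambda_0$, $\widehat s_1=s_1$, and $\widehat\xi_k=(\widehat\Lambda_k-\widehat\Lambda_{k-1})/\widehat s_k$. Use boldface for $K$-vectors, and condition on all training data. Then
$$\Delta_n^2:=E|\widehat{\boldsymbol\xi}-\boldsymbol\xi|^2+|\widehat{\mathbf s}-\mathbf s|^2=O_p(r_n^2+n^{-1}).$$

*A law under which the fitted rule is optimal.* By (13), $\widehat{\boldsymbol\xi}=T\boldsymbol\xi+\mathbf b$, where $T$ is lower triangular and $\mathbf b$ is a function of $(Z,G^\perp,\epsilon)$. Moreover,
$$E|\widehat{\boldsymbol\xi}-\boldsymbol\xi|^2=\|T-I\|_F^2+E\big|(Y-\tfrac12)(T-I)\mathbf s+\mathbf b\big|^2.$$
In particular, $\|T-I\|_F\le1/2$ with probability tending to one.

On that event, define $Q$ by keeping the law of $(Y,Z,G^\perp,\epsilon)$ and making $T\boldsymbol\xi+\mathbf b$ conditionally $N\{(Y-\frac12)\widehat{\mathbf s},I\}$. Because $T$ is triangular and invertible, the $Q$-log-odds given $\mathcal F_k$ are exactly $\widehat\Lambda_k$. Their increments have the law used in Section 3.1.2. Thus $R_\lambda(\check d^\lambda;Q)=0$ for every $\lambda\ge0$.

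The log density ratio of $Q$ to $P$ is quadratic in $\xi_1$, and
$$2\,\mathrm{KL}(P,Q)=\operatorname{tr}(TT^\top)-K-\log\det(TT^\top)+E\big|(Y-\tfrac12)(T\mathbf s-\widehat{\mathbf s})+\mathbf b\big|^2\lesssim\Delta_n^2.$$
Theorem 1(b) gives the regret bound, and Theorem 1(a) gives the disagreement bound. $\square$
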